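# Regret Transfer in Ordinal Ranking without Rank-Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Li proved that regret transfers from binary classification to ordinal ranking when the binary classifier is rank-monotonic or the costs are convex. We remove both conditions with a technique called threshold shifting. For arbitrary V-shaped costs on $K$ ranks, it combines $T$ arbitrary binary classifiers into one ranker. Against any competitor, the regret of the ranker is at most the average binary regret plus $O(\sqrt{\log\log K/T})$ times the cost scale. The extra term vanishes for rank-monotonic classifiers. As a consequence, the two tasks are quantitatively equivalent for every class of rankers. We also nearly determine the number of binary problems needed for regret $O(\epsilon)$. It is at least of order $\epsilon^{-1}\log\log K+\epsilon^{-2}$, and at most of order $\epsilon^{-1}\log\log K+\epsilon^{-2}\log(1/\epsilon)$.

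## 1 Introduction

We study *ordinal ranking*, in which an input must be assigned one of $K$ ordered labels, and the penalty does not decrease as the prediction moves away from the truth. A common way to solve the task is to let a binary classifier answer the questions "is the rank above $k$?".

Lin and Li [1, 2] showed that the regret of the resulting ranker is at most the regret of the binary classifier. Their theorem needs either mutually consistent answers or convex costs. They deduced that the two tasks are equally hard when the conditional expected cost is V-shaped. That equivalence concerns optimal predictors, and does not account for the sample size or for $K$.

Other reductions accept general costs. Langford and Beygelzimer [3] obtained a square-root regret bound from output codes, and Beygelzimer et al. [4] obtained a linear one from the filter tree. Both measure regret against the Bayes classifiers of new binary problems, rather than against a given class of rankers. Gopalan et al. [5] obtained guarantees relative to a class through calibrated multiaccuracy. The extension of that method to regression [6] has a bound on the number of learner calls that is linear in the number of statistics representing the loss. We know of no earlier guarantee for general V-shaped costs, relative to a class, with a number of calls doubly logarithmic in $K$.

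In this paper, we prove a regret bound for every V-shaped cost, every binary classifier and every competing ranker. It keeps the binary questions, the total example weight and the coefficient 1 of [1]. The price is that the binary learner is called several times. We show that this price is unavoidable, and determine the number of calls up to a factor $\log(1/\epsilon)$.

Section 2 gives the setup and the known bound. Section 3 develops threshold shifting, the new bound and the equivalence. Section 4 studies the number of calls, and Section 5 concludes.

## 2 Background

### 2.1 Problem Setup

Examples $(\mathbf x,y,\mathbf c)$ come from a distribution $\mathcal P$ on $\mathcal X\times\mathcal K\times\mathbb R^K$, where $\mathcal K=\{1,\dots,K\}$ and $K\ge3$. Each cost vector is *V-shaped*: $\mathbf c[y]=0$, and $\mathbf c$ is non-increasing up to $y$ and non-decreasing from $y$ on. A ranker $r\colon\mathcal X\to\mathcal K$ has error $\pi(r)=\mathbb E\,\mathbf c[r(\mathbf x)]$. We write
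$$W=\mathbb E\big(\mathbf c[1]+\mathbf c[K]\big),\qquad L=\lceil\log_2K\rceil,$$
and assume $0<W<\infty$. The symbol $[\![\cdot]\!]$ denotes an indicator.

A *threshold* is an element of $\{1,\dots,K-1\}$. A binary classifier $g(\mathbf x,k)\in\{\pm1\}$ takes an input and a threshold. Rank $j$ is encoded by the vector $e_j(k)=2[\![k<j]\!]-1$, and a ranker $r$ by the classifier $g_r(\mathbf x,\cdot)=e_{r(\mathbf x)}$. The classifiers of this form are called *rank-monotonic*.

### 2.2 Reduction Method and Regret Bound

The reduction in [1] gives the binary example $(\mathbf x,k,e_y(k))$ the weight $|\mathbf c[k+1]-\mathbf c[k]|$. These weights sum to $\mathbf c[1]+\mathbf c[K]$. Dividing by $W$ therefore yields a distribution $\mathcal Q$ on triples $(\mathbf x,k,z)$. Let
$$\mathrm{err}_{\mathcal Q}(g)=\Pr_{\mathcal Q}[g(\mathbf x,k)\ne z],\qquad \pi_b(g)=W\,\mathrm{err}_{\mathcal Q}(g).$$
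The weights of the thresholds between $y$ and $j$ telescope to $\mathbf c[j]$. Hence, as in [1, Lemma 1],
$$\pi(r)=W\,\mathrm{err}_{\mathcal Q}(g_r)\quad\text{for every ranker } r.\tag{1}$$

Let $r_g(\mathbf x)=1+\sum_k[\![g(\mathbf x,k)>0]\!]$, and let $r_*$ and $g_*$ minimize $\pi$ and $\pi_b$.

**Theorem 1 (Lin and Li [1]).** *Suppose that $g$ is rank-monotonic or that all cost vectors are convex. Then $\pi(r_g)-\pi(r_*)\le\pi_b(g)-\pi_b(g_*)$.*

The conditions cannot simply be deleted. The answers $(-1,+1)$ have zero binary error for both $\mathbf c=(0,1,1)$ and $\mathbf c=(1,1,0)$, but no rank is good for both. Thus a better prediction rule is not enough, and training must change as well.

## 3 Threshold Shifting Technique

An example that says "the rank is above $k$" also says "the rank is above $h$" for each $h\le k$. Replacing it by such a weaker statement never hurts a ranker, but it can expose an inconsistent classifier. We shall see that $L$ weaker statements per example suffice.

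### 3.1 Prediction Steps

Consider the binary search tree whose nodes are intervals of ranks. The root is $\mathcal K$. A node $I=\{a,\dots,b\}$ with $a<b$ is split at the threshold $h(I)=\lfloor(a+b)/2\rfloor$ into $\{a,\dots,h(I)\}$ and $\{h(I)+1,\dots,b\}$.

Let $A(k)$ be the set of nodes containing both $k$ and $k+1$. It is a chain of at most $L$ nodes, the smallest of which is split at $k$. Let $I(k,j)$ be the smallest node of $A(k)$ that contains rank $j$.

**Lemma 1.** *The threshold $h=h(I(k,j))$ satisfies $k\le h<j$ if $k<j$, and $j\le h\le k$ otherwise.*

*Proof.* If $I(k,j)$ is the smallest node of $A(k)$, then $h=k$. Otherwise one child of $I(k,j)$ contains $k$ and $k+1$, and the other contains $j$. ∎

Define the set of allowed shifts
$$H(k,z)=\{h(I)\colon I\in A(k),\ z\cdot(k-h(I))\ge0\}.$$
It contains $k$ and has at most $L$ elements. For $f\in\{\pm1\}^{K-1}$, let $\mathrm{search}(f)$ be the leaf reached from the root by moving to the upper child of $I$ exactly when $f(h(I))=+1$. Note that $\mathrm{search}(e_j)=j$. The next lemma is a form of the binary search argument used in monotonicity testing by Ergün et al. [7].

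**Lemma 2.**
*(a) If $e_j(k)=z$, then $e_j(h)=z$ for all $h\in H(k,z)$.*
*(b) If $j=\mathrm{search}(f)$ and $e_j(k)\ne z$, then $f(h)\neq z$ for some $h\in H(k,z)$.*

*Proof.* Take $z=+1$; the other case is symmetric. In (a), we have $h\le k<j$. In (b), we have $j\le k$, so $h=h(I(k,j))$ satisfies $j\le h\le k$ and belongs to $H(k,z)$. The search visited $I(k,j)$ and moved to its lower child. Hence $f(h)=-1$. ∎

Given classifiers $g_1,\dots,g_T$ and $s\in\{1,\dots,T\}$, let $f_s(\mathbf x,k)=+1$ exactly when at least $s$ of the values $g_t(\mathbf x,k)$ are $+1$. Define
$$r_s(\mathbf x)=\mathrm{search}(f_s(\mathbf x,\cdot)).\tag{2}$$
Our ranker $\hat r$ uses a uniformly random $s$, so $\pi(\hat r)=\frac1T\sum_s\pi(r_s)$. Any upper bound on $\pi(\hat r)$ also holds for the best of the deterministic rankers $r_s$.

### 3.2 Training Steps

Each binary example runs its own copy of Hedge [8] on its allowed shifts, looking for the threshold where the classifiers err most. Round $t$ is a *violation* for $(\mathbf x,k,z)$ if $g_t(\mathbf x,k)=z$ while $g_t(\mathbf x,h)\ne z$ for some $h\in H(k,z)$.

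**Algorithm 1 (Threshold shifting).** Let $\eta=\sqrt{8\ln L/T}$. For $t=1,\dots,T$:

1. For each $(\mathbf x,k,z)$, define a distribution $q_t$ on $H(k,z)$. If no earlier round was a violation, put all the mass on $k$. If the first violation was in round $t_0<t$, let
$$q_t(h)\propto\exp\Big(\eta\sum_{t_0<i<t}[\![g_i(\mathbf x,h)\ne z]\!]\Big).$$
2. Let $\mathcal Q_t$ be the law of $(\mathbf x,h,z)$, where $(\mathbf x,k,z)\sim\mathcal Q$ and $h\sim q_t$.
3. Obtain $g_t$ by running the binary learner on $\mathcal Q_t$.

Return the rankers (2).

**Lemma 3.** *Run Algorithm 1 from any distribution $\mathcal Q$ on triples, and let $\rho$ be the $\mathcal Q$-probability that some round is a violation. Then $\mathrm{err}_{\mathcal Q_t}(g_r)\le\mathrm{err}_{\mathcal Q}(g_r)$ for all $r$ and $t$, and*
$$\frac1T\sum_{s=1}^T\mathrm{err}_{\mathcal Q}(g_{r_s})\le\frac1T\sum_{t=1}^T\mathrm{err}_{\mathcal Q_t}(g_t)+\rho\left(\frac1T+\sqrt{\frac{\ln L}{2T}}\right).$$

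*Proof.* The first claim follows from Lemma 2(a). For the second, fix $(\mathbf x,k,z)$ and let $n(h)=\sum_t[\![g_t(\mathbf x,h)\ne z]\!]$. We have $f_s(\mathbf x,h)\ne z$ exactly for $s\le n(h)$ when $z=-1$, and exactly for $s>T-n(h)$ when $z=+1$. In either case these sets of indices are nested as $h$ varies. Lemma 2(b) then gives
$$\sum_s[\![g_{r_s}(\mathbf x,k)\ne z]\!]\le\max_{h\in H(k,z)}n(h).$$

Now fix $h\in H(k,z)$ and compare $n(h)$ with $\sum_t\Pr_{h'\sim q_t}[g_t(\mathbf x,h')\ne z]$. The rounds before the first violation contribute no more to the former than to the latter. The first violation contributes a difference of at most 1. By the standard bound for exponential weights [9, Theorem 2.2], the remaining rounds contribute a difference of at most
$$\frac{\ln L}{\eta}+\frac{\eta T}8=\sqrt{\frac{T\ln L}2}.$$
Take expectations under $\mathcal Q$ and divide by $T$. ∎

### 3.3 Regret Bound via Threshold Shifting

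Let $\pi_t(g)=W\,\mathrm{err}_{\mathcal Q_t}(g)$. Each of these binary problems has the same total weight as $\pi_b$, and $\pi_1=\pi_b$.

**Theorem 2.** *For every $\mathcal P$ with V-shaped costs, arbitrary classifiers $g_1,\dots,g_T$ in Algorithm 1, and every ranker $r$,*
$$\pi(\hat r)-\pi(r)\le\frac1T\sum_{t=1}^T\big(\pi_t(g_t)-\pi_t(g_r)\big)+\rho W\left(\frac1T+\sqrt{\frac{\ln\lceil\log_2K\rceil}{2T}}\right).$$
*Here $\rho\le1$, and $\rho=0$ if all the $g_t$ are rank-monotonic. In particular, the bound holds for $r=r_*$ with $\pi_t(g_r)$ replaced by $\inf_g\pi_t(g)$.*

*Proof.* Multiply both claims of Lemma 3 by $W$, apply (1), and subtract. By Lemma 2(a), a rank-monotonic classifier causes no violation. ∎

For $T=1$ and rank-monotonic $g_1$, we have $\hat r=r_{g_1}$ and recover the rank-monotonic case of Theorem 1. For convex costs, Theorem 1 already needs only one call. Theorem 2 covers all the remaining cases.

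The freedom to choose $r$ is useful when the Bayes ranker is out of reach. For instance, suppose each $g_t(\cdot,k)$ is fitted separately by minimizing its error over a base class $\mathcal H$. The resulting $g_t$ need not be rank-monotonic. Still, every term of the sum is non-positive for every $r$ whose classifiers $g_r(\cdot,k)$ lie in $\mathcal H$. So $\hat r$ competes with the best such ranker.

More generally, fix any class $\mathcal R$ of rankers. We consider two kinds of learner, each using $N(\epsilon,\beta)$ independent examples and succeeding with probability at least $1-\beta$. Neither is restricted in the form of its output.

- A *binary learner* returns, for any distribution on triples, a classifier with error at most $\inf_{r\in\mathcal R}\mathrm{err}(g_r)+\epsilon$.
- An *ordinal learner* returns, for any $\mathcal P$ whose costs are V-shaped and scaled so that $\mathbf c[1]+\mathbf c[K]\le1$, a ranker with error at most $\inf_{r\in\mathcal R}\pi(r)+\epsilon$.

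**Theorem 3.** *An ordinal learner for $\mathcal R$ yields a binary learner with the same sample size, using one call. Conversely, a binary learner yields an ordinal learner with accuracy $3\epsilon$ and failure probability $2\beta$, using $T=O(\epsilon^{-2}\ln L)$ calls and*
$$T\cdot N(\epsilon,\beta/T)+\lceil2\epsilon^{-2}\ln(2T/\beta)\rceil$$
*examples.*

*Proof.* For the first claim, map $(\mathbf x,k,z)$ to the cost $\mathbf c[j]=[\![e_j(k)\ne z]\!]$, with $y=K$ if $z=+1$ and $y=1$ otherwise. This cost is V-shaped, has $\mathbf c[1]+\mathbf c[K]=1$, and gives $\pi(r)=\mathrm{err}(g_r)$ for all $r$.

For the converse, turn $(\mathbf x,y,\mathbf c)$ into $(\mathbf x,k,e_y(k))$ with probability $|\mathbf c[k+1]-\mathbf c[k]|$ for each $k$. With the remaining probability, output $(\mathbf x,1,z)$ with a uniform sign $z$. Under this distribution, $\mathrm{err}(g_r)=\pi(r)+(1-W)/2$ for all $r$.

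Run Algorithm 1 from this distribution with a fresh sample for each call, choosing $T$ so that $1/T+\sqrt{\ln L/(2T)}\le\epsilon$. All calls succeed with probability at least $1-\beta$. In that event, Lemma 3 shows that some $r_s$ is within $2\epsilon$ of $\inf_{\mathcal R}\pi$. By Hoeffding's inequality, the remaining examples estimate all the $\pi(r_s)$ to within $\epsilon/2$ with probability at least $1-\beta$. Return the ranker with the lowest estimate. ∎

Both directions preserve polynomial running time, and neither assumes anything about the conditional expected cost.

## 4 The Number of Binary Problems

Could a different method do with far fewer calls? To make the question precise, we define a *$T$-call reduction* as follows.

- In round $t$, it assigns non-negative weights to the triples $(\mathbf x,k,z)$ generated by an example. The weights are arbitrary functions of $y$, $\mathbf c$ and the earlier answers $g_1(\mathbf x,\cdot),\dots,g_{t-1}(\mathbf x,\cdot)$.
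- Its prediction at $\mathbf x$ is a possibly randomized function of the answers $g_1(\mathbf x,\cdot),\dots,g_T(\mathbf x,\cdot)$.

These functions may depend on $\mathcal P$. Algorithm 1 is a $T$-call reduction. We call $g_t$ *$\epsilon$-good for $r$* if its expected weighted error exceeds that of $g_r$ by at most $\epsilon$ times the expected total weight of round $t$.

### 4.1 Lower Bound

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. For all $K\ge3$ and $T\ge1$, there are a distribution $\mathcal P$ with costs $\mathbf c[j]=[\![j\ne y]\!]$, a ranker $r$, and classifiers $g_1,\dots,g_T$ such that, in every $T$-call reduction, all the $g_t$ are $0$-good for $r$, and yet the output satisfies*
$$\pi(\hat r)-\pi(r)\ge\kappa W\left(\frac1{\sqrt T}+\min\Big\{1,\frac{\ln L}T\Big\}\right).$$

*Proof.* We shall construct random ranks $y,R$ and random vectors $G_1,\dots,G_{T+1}\in\{\pm1\}^{K-1}$. The vectors will be exchangeable given $y$, and will satisfy
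$$\mathbb E[G_{T+1}\mid y,G_1,\dots,G_T]=\mathbb E[e_R\mid y,G_1,\dots,G_T].\tag{3}$$
Let $\mathbf x$ encode $(R,G_1,\dots,G_T)$, and put $r(\mathbf x)=R$ and $g_t(\mathbf x,\cdot)=G_t$.

Exchangeability and (3) give $\mathbb E[G_t-e_R\mid y,G_1,\dots,G_{t-1}]=0$ for $t\le T$. The weights of round $t$ are functions of the conditioning variables, and weighted error is affine in the answers. Hence $g_t$ and $g_r$ have equal expected weighted error. Since $W\le2$, it remains to show that $R$ guesses $y$ better than any function of $G_1,\dots,G_T$. We give two constructions.

*First construction.* Assume $T$ is even; otherwise increase it by one and ignore the extra classifier. For signs $u_t$, put $G_t=u_te_2$.

- With probability $4/5$, draw $y$ and $R$ uniformly from $\{1,K\}$ and draw all the $u_t$ uniformly, all independently.
- With probability $1/5$, put $y=2$ and draw $(u_1,\dots,u_{T+1})$ uniformly among the sequences with positive sum. Put $R=2$ if $u_1+\dots+u_T=0$, and otherwise draw $R$ uniformly from $\{1,K\}$.

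Because $e_1+e_K=0$, both sides of (3) vanish in the first case. In the second case, both equal $[\![u_1+\dots+u_T=0]\!]\,e_2$.

Every value of $(y,u_1,\dots,u_T)$ has probability at most $\frac25\,2^{-T}$. So a guess based on the answers is correct with probability at most $2/5$. On the other hand,
$$\Pr[R=y]=\frac25+\frac15\binom T{T/2}2^{-T}\ge\frac25+\frac1{5\sqrt{2T}}.$$
For either parity of $T$, the gap is at least $1/(10\sqrt T)$.

*Second construction.* Let $d=\lfloor\log_2K\rfloor$, and draw $y$ uniformly from $\{1,\dots,2^d\}$. Let $a_1,\dots,a_d$ be the bits of $y-1$, most significant first.

An *informative vector* $G$ is generated as follows. Erase each bit independently with probability $1/3$. For a threshold $k\le2^d$, let $b_1,\dots,b_d$ be the bits of $k-1$. Put $F_{d+1}=-1$ and
$$F_\ell=\begin{cases}\frac32(a_\ell-b_\ell)-\frac12F_{\ell+1},&\text{if bit $\ell$ is visible and }a_\ell\ne b_\ell;\\ F_{\ell+1},&\text{otherwise.}\end{cases}$$
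For $k>2^d$, put $F_1=-1$. By induction $|F_\ell|\le3$, so we may draw $G(k)\in\{\pm1\}$ with mean $F_1/3$.

Given $y$, the mean of $F_\ell$ is $a_\ell-b_\ell$ if the two bits differ, and is the mean of $F_{\ell+1}$ if they agree. Therefore $\mathbb E[G\mid y]=e_y/3$, although $G$ does not use the erased bits.

Now choose a uniformly random $m$-subset of $\{1,\dots,T+1\}$. Independently given $y$, let $G_t$ be informative for $t$ in the subset and uniform for other $t$. If $T+1$ is in the subset, put $R=y$ with probability $1/3$. In all remaining cases, draw $R$ uniformly from $\{1,K\}$. Then (3) holds, even conditionally on the subset, and
$$\Pr[R=y]\ge\frac m{3(T+1)}.$$

Each bit is erased in all $m$ informative vectors with probability $3^{-m}$, independently of the other bits. Such bits remain uniform given the answers, the subset, the erasure patterns and the visible bits. So any guess succeeds with probability at most $(1-3^{-m}/2)^d$.

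Take $m=\min\{T+1,\lfloor\frac12\log_3d\rfloor\}$, which makes this probability at most $e^{-\sqrt d/2}$. Suppose $K$ exceeds a suitable absolute constant and $T\le(\ln L)^2$. Then $m\ge1$ and $e^{-\sqrt d/2}\le1/(6(T+1))$, so the gap is at least
$$\frac m{6(T+1)}=\Omega\big(\min\{1,\ln L/T\}\big).$$
For all other $K$ and $T$, we have $\ln L/T=O(1/\sqrt T)$. The better of the two constructions proves the theorem. ∎

Thus, for $\epsilon<\kappa$, a guarantee of regret $\epsilon W$ requires $\Omega(\epsilon^{-1}\ln L+\epsilon^{-2})$ calls, however large the weights are. In particular, the additive term of Theorem 2 cannot be removed. The number of calls in Algorithm 1 has the optimal order in $K$ for fixed small $\epsilon$, and in $\epsilon$ for fixed $K$.

### 4.2 A Nearly Matching Upper Bound

Algorithm 1 multiplies $\ln L$ by $\epsilon^{-2}$, whereas the lower bound multiplies it by $\epsilon^{-1}$. If we allow a constant factor in the regret, the lower bound gives the right dependence.

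**Theorem 5.** *For $0<\epsilon\le2^{-9}$, there is a reduction with*
$$O\big(\epsilon^{-1}\ln L+\epsilon^{-2}\ln(1/\epsilon)\big)$$
*calls that has the following guarantee for every $\mathcal P$ with V-shaped costs and every ranker $r$. If all the classifiers are $\epsilon$-good for $r$, then $\pi(\hat r)\le\pi(r)+514\,\epsilon W$.*

The reduction first finds a short list of thresholds for each input, and then runs Algorithm 1 on the list. To find the list, we reweight the ranks in the spirit of Horstein's probabilistic bisection [10]. Our update uses the Hilbert kernel, which also underlies the discrepancy bound for the greater-than function [11].

We need the identity of Stein and Weiss [12]. If $\Omega\subset\mathbb R$ has finite measure and $\varphi(u)=\mathrm{p.v.}\int_\Omega\frac{dv}{u-v}$, then
$$\big|\{u\colon|\varphi(u)|>\theta\}\big|=\frac{2|\Omega|}{\sinh\theta}\qquad(\theta>0).\tag{4}$$

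Fix $\mathbf x$, and let $\nu_1$ be uniform on $\mathcal K$. In round $t$, cut $[0,1]$ into consecutive intervals $J_1,\dots,J_K$ of lengths $\nu_t(1),\dots,\nu_t(K)$, and put $J_0=[-1,0]$. For $f\in\{\pm1\}^{K-1}$, let $\varphi_f$ be the function in (4) for
$$\Omega=J_0\cup\bigcup_{k\colon f(k)=+1}J_k.$$
For a node $I$, let $D_t(I)=\ln(1/\nu_t(I))$, and let $\psi_t(I,f)$ be the average of $\varphi_f$ over $\bigcup_{j\in I}J_j$. Writing $g_t$ for $g_t(\mathbf x,\cdot)$, we update
$$\nu_{t+1}(j)=\frac1{2K}+\frac12\cdot\frac{\int_{J_j}\exp(\varphi_{g_t}/2)}{\int_0^1\exp(\varphi_{g_t}/2)}.$$
In particular, $D_t(I)\le\ln(2K)\le2L$ for all $t$.

**Lemma 4.**
*(a) $\psi_t(I,e_j)\ge0$ for every rank $j$, and $\psi_t(I,e_j)\ge D_t(I)$ if $j\in I$.*
*(b) $\psi_t(I,f)=\alpha_0+\sum_{k\ge1}\alpha_k[\![f(k)=+1]\!]$, where $\sum_{k\ge0}|\alpha_k|\le2D_t(I)+6$.*
*(c) $D_{t+1}(I)\le D_t(I)-\frac12\psi_t(I,g_t)+3$.*

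*Proof.* Write $\bigcup_{j\in I}J_j=[a,b]$ and $\sigma=b-a=\nu_t(I)$.

(a) Let $u_j$ be the left end of $J_j$. On $[0,1]$,
$$\varphi_{e_j}(u)=\ln\frac{u+1}{|u-u_j|}\ge\ln\frac1{|u-u_j|}\ge0.$$
If $j\in I$, then $|u-u_j|\le\sigma$ on $[a,b]$.

(b) Direct integration gives $\alpha_k=\frac1\sigma\int_{J_k}\ln\frac{|b-v|}{|a-v|}\,dv$. We integrate the absolute value of the integrand over $[-1,1]$ and divide by $\sigma$. The part $[a,b]$ contributes $2\ln2$. Each side of it contributes at most
$$\int_0^{2/\sigma}\ln(1+1/w)\,dw\le2\ln2+\ln(2/\sigma).$$
The total is at most $2D_t(I)+8\ln2$.

(c) Since $|\Omega|\le2$, identity (4) gives
$$\int_0^1e^{\varphi_{g_t}/2}\le e+\int_2^\infty\frac{2e^{\theta/2}}{\sinh\theta}\,d\theta<6.$$
By Jensen's inequality, $\nu_{t+1}(I)\ge\nu_t(I)\,e^{\psi_t(I,g_t)/2}/12$. Finally, $\ln12<3$. ∎

Call a node $I$ *light in round $t$* if $D_i(I)>32/\epsilon$ for all $i\le t$. The root is never light. For a light node, put
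$$\xi_t(I,f)=\frac{\psi_t(I,f)}{6D_t(I)}.$$
This lies in $[-\frac12,\frac12]$ by Lemma 4(b). With $\xi=\xi_t(I,g_t)$, Lemma 4(c) gives
$$\frac{D_{t+1}(I)}{D_t(I)}\le1-3\xi+\frac{3\epsilon}{32}\le(1-\xi)^3\Big(1+\frac{3\epsilon}4\Big).$$
Suppose $I$ is light in $n$ consecutive rounds. Take logarithms and telescope over all but the last of them, using $1\le D_t(I)\le2L$. For the last round, use $1-\xi\ge\frac12$. Summed over the $n$ rounds, this gives
$$\sum_t\ln\big(1-\xi_t(I,g_t)\big)\ge-\ln(4L)-\frac{\epsilon n}4.\tag{5}$$

The next lemma chooses binary problems so that the node separating an example from the competitor rarely stays light. Its update includes an optimistic bonus, similar to the one in Zhang's feel-good Thompson sampling [13].

**Lemma 5.** *Let $M=\ln(4L^2/\epsilon)$. There is a procedure with $T_1=O(M/\epsilon)$ calls such that, if all the classifiers are $\epsilon$-good for $r$, then*
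$$\Pr_{\mathcal Q}\big[I(k,r(\mathbf x))\text{ is light in round }T_1+1\big]\le512\,\epsilon.$$

*Proof.* We run one epoch for each $\lambda=2^{-9},2^{-10},\dots$ with $\lambda\ge\epsilon$. The epoch has $\tau=\lceil14M/\lambda\rceil$ rounds, so the total number of rounds is $O(M/\epsilon)$. The distributions $\nu_t$ carry over between epochs.

*The binary problems.* At the start of an epoch, each example $(\mathbf x,k,z)$ gives weight 1 to the root and weight $\lambda/L$ to every other node of $A(k)$. Let $\omega_t$ be the normalized weights in round $t$. With sums over the light nodes of $A(k)$, define
$$\mu_t=\sum_I\omega_t(I),\qquad C_t(I)=\sum_{I'\supseteq I}\omega_t(I'),\qquad B_t(f)=\sum_I\omega_t(I)\,\xi_t(I,f).$$
By Lemma 4(b), $B_t$ is affine in the indicators $[\![f(h)=+1]\!]$, with coefficients of total magnitude at most $\mu_t/2$.

The example submits each $(\mathbf x,h)$ to the learner. The label is the sign of the corresponding coefficient, and the weight is its magnitude. The weighted error of $f$ is then a constant minus $B_t(f)$. Since $g_t$ is $\epsilon$-good,
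$$\mathbb E_{\mathcal Q}\big[B_t(e_{r(\mathbf x)})-B_t(g_t)\big]\le\frac\epsilon2\,\mathbb E_{\mathcal Q}\,\mu_t.\tag{6}$$
After the call, the weight of each light node $I$ is multiplied by the positive number
$$1-\xi_t(I,g_t)+\lambda-C_t(I)/24.\tag{7}$$
The other weights do not change.

*Upper bound on the total weight.* Let $Z$ be the total node weight at the end of the epoch. The initial total is at most $1+\lambda$. Since $A(k)$ is a chain, $\sum_I\omega_t(I)C_t(I)\ge\mu_t^2/2$. Hence
$$\ln Z\le\lambda+\sum_t\Big(-B_t(g_t)+\lambda\mu_t-\frac{\mu_t^2}{48}\Big).\tag{8}$$

*Lower bound on the total weight.* Put $I_*=I(k,r(\mathbf x))$. Let $n$ be the number of rounds of the epoch in which $I_*$ is light; these rounds form an initial segment. By Lemma 4(a), $B_t(e_{r(\mathbf x)})\ge0$ in every round, and $B_t(e_{r(\mathbf x)})\ge C_t(I_*)/6$ while $I_*$ is light.

In such a round, write $\xi=\xi_t(I_*,g_t)$. Since $1-\xi\in[\frac12,\frac32]$, the factor (7) for $I_*$ is at least
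$$(1-\xi)\,(1+2\lambda/3)\,\big(1-C_t(I_*)/12\big).$$
Its logarithm is therefore at least $\ln(1-\xi)+\lambda/2-B_t(e_{r(\mathbf x)})$. Using (5), the initial weight $\lambda/L$, and $\epsilon\le\lambda$, we obtain
$$\ln Z\ge-M[\![n>0]\!]+\frac{\lambda n}4-\sum_tB_t(e_{r(\mathbf x)}).\tag{9}$$
When $n=0$, this holds because the root keeps weight 1.

*Progress in one epoch.* Let $p$ and $p'$ be the probabilities that $I_*$ is light in the first round of the epoch and in the first round after it. Then $\mathbb E\,n\ge\tau p'$. Combine (6), (8) and (9), and use $\frac32\lambda\mu-\mu^2/48\le27\lambda^2$. The result is
$$\frac{\lambda\tau p'}4\le Mp+\lambda+27\lambda^2\tau.$$
If $p\le512\lambda$, it follows that
$$p'\le\frac{2052M}\tau+108\lambda\le256\lambda.$$
The condition $p\le512\lambda$ is trivial in the first epoch, so it holds in every epoch by induction. The last epoch has $\lambda<2\epsilon$, which proves the claim. ∎

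*Proof of Theorem 5.* Run the procedure of Lemma 5. Let $S(\mathbf x)$ consist of the thresholds $h(I)$ of the internal nodes that are not light in round $T_1+1$. In any round, each level of the tree has at most $e^{32/\epsilon}$ nodes with $D_t(I)\le32/\epsilon$. Thus
$$|S(\mathbf x)|\le(T_1+1)\,L\,e^{32/\epsilon}.$$

For an example $(\mathbf x,k,z)$, let $k'$ be the element of $S(\mathbf x)$ nearest to $k$ subject to $z\cdot(k'-k)\ge0$, if there is one. We use two facts.

- A ranker that is correct on $(\mathbf x,k',z)$ is correct on $(\mathbf x,k,z)$.
- If $r$ is correct on $(\mathbf x,k,z)$ and $I(k,r(\mathbf x))$ is not light, then by Lemma 1, $k'$ exists and $r$ is correct on $(\mathbf x,k',z)$.

Let $\mathcal Q'$ be the law of $(\mathbf x,k',z)$ given that $k'$ exists. The two facts and Lemma 5 show that every ranker $r'$ satisfies
$$\mathrm{err}_{\mathcal Q}(g_{r'})-\mathrm{err}_{\mathcal Q}(g_r)\le512\epsilon+\Pr[k'\text{ exists}]\cdot\big(\mathrm{err}_{\mathcal Q'}(g_{r'})-\mathrm{err}_{\mathcal Q'}(g_r)\big).\tag{10}$$
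If the probability in (10) is zero, any ranker will do.

Otherwise, run Algorithm 1 from $\mathcal Q'$. At input $\mathbf x$, use the search tree whose leaves are the blocks of ranks cut out by $S(\mathbf x)$, and predict any rank in the block found. The proof of Lemma 3 treats each example separately, so it applies with $L$ replaced by a common bound $L'=O(1/\epsilon+\ln L)$ on the depths of these trees.

After $T_2=O(\epsilon^{-2}\ln L')$ calls, the last difference in (10), averaged over the output rankers, is at most $2\epsilon$. By (1), $\pi(\hat r)\le\pi(r)+514\,\epsilon W$. Finally,
$$\ln(1/\epsilon+\ln L)\le\ln(1/\epsilon)+\epsilon\ln L,$$
so $T_1+T_2$ has the stated order. ∎

## 5 Conclusion

We introduced threshold shifting and used it to transfer regret from arbitrary binary classifiers to ordinal ranking, for all V-shaped costs and against any competitor. The bound has coefficient 1, and its additive term is proportional to the probability of a monotonicity violation. It makes the equivalence of the two tasks quantitative for every class of rankers.

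We also showed that regret $O(\epsilon)$ against an arbitrary competitor needs $\Omega(\epsilon^{-1}\log\log K+\epsilon^{-2})$ calls, and that this is attainable up to a factor $\log(1/\epsilon)$ on the second term. We do not know whether that factor can be removed, or whether the same number of calls is possible with coefficient 1.
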